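\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title[Liquid Democracy without penalties]{Liquid Democracy without penalties: Lossless Correlated Equilibria on Every Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Delegation games in liquid democracy may have no pure equilibrium. Mixed strategies and Bersetche's penalty on long chains both restore existence, but their equilibria can lose almost every vote. We show that a private lottery avoids this loss. Suppose that every agent may vote directly and cares only about who casts her vote. Then, on every network and for all preferences, there is a lottery over cycle-free delegation profiles such that an agent who is told only her own proxy cannot gain in expectation by switching, where a switch that would close a cycle is ignored. A learning process that solves a fixed-point problem in each round approaches such lotteries in empirical frequency. If a lost vote is the worst outcome for every agent, these lotteries are correlated equilibria of the classic game. Under the same assumption, an exact correlated equilibrium without lost votes can be computed in polynomial time, and approximate ones are learned by a local rule. In contrast, for small penalties, approximating a Nash equilibrium of the penalized game within a small constant is PPAD-hard.
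\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In liquid democracy (LD) each agent either votes or names a proxy, who may name a proxy in turn. The agent at the end of a chain, called the \emph{guru}, casts all the votes on it. A chain that runs into a cycle has no guru, and its votes are lost.

An agent who dislikes her guru will change her proxy, and this changes the gurus of others. Escoffier, Gilbert and Pass-Lanneau \cite{EGP} showed that these revisions need not have a resting point: among connected undirected networks, only trees have an equilibrium for all preferences. Mixed strategies restore existence \cite{NSV}, but independent random choices create cycles.

Bersetche \cite{B} asked whether LD can have equilibria while keeping its basic properties, and whether agents who adapt to feedback can reach them. In that model agents split their votes, and a measure $V$ records where the votes end. This measure extends the classic model, makes delegating equivalent to copying, and lets an agent keep what she retains. It does not guarantee an equilibrium. A penalized measure $V^\eps$, which destroys a fraction $\eps$ of a vote at each step, does guarantee one and has the three properties approximately.

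The approximation is not uniform in the agents' strategies, however, and equilibrium strategies depend on $\eps$. We will see that with three agents all equilibria can lose $99\%$ of every vote, for every sufficiently small $\eps$. This paper obtains equilibria that lose nothing, and processes that reach them, by replacing the penalty with correlation.

\subsection*{Contribution}

We call a cycle-free profile of ordinary, unsplit delegations a \emph{forest}. A platform draws a forest from a known lottery and tells each agent only whether to vote or whom to name. The lottery is \emph{stable} if, whatever she is told, the agent expects her guru to be at least as good as herself and as the guru of any given neighbor. This is the stability condition of \cite{EGP}, taken in conditional expectation. It uses no threat of a lost vote.

We assume, as in \cite{B}, that an agent's utility depends only on where her own vote ends. The network is an arbitrary directed graph on $n$ agents. Each agent has at most $d$ options, one of which is to vote. We prove the following.

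\begin{itemize}
\item[(1)] \emph{A stable lottery exists on every network and for all preferences.} It can be described by one rank and one weight for each option of each agent (Theorem \ref{teo:exist}).

\item[(2)] \emph{Stable lotteries can be learned.} After $O(d\,\delta^{-2}\log(n/(\beta\delta)))$ rounds of a process that never loses a vote, the empirical distribution of play is stable up to an error $\delta$, with probability at least $1-\beta$. In each round the platform solves a fixed-point problem (Theorem \ref{teo:learn}).

\item[(3)] Suppose that a lost vote is the worst outcome for every agent, as in \cite{NSV}. Then stable lotteries are correlated equilibria of the classic game. \emph{An exact correlated equilibrium supported on forests can be computed in polynomial time} (Theorem \ref{teo:compute}). Approximate ones are learned at the rate in (2) when each agent follows a local rule and the platform only redraws cycles (Theorem \ref{teo:learn}).

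\item[(4)] For utilities in $[0,1]$ and any rational $0<\eps\le10^{-5}$, finding a $10^{-5}$-Nash equilibrium of the penalized game is PPAD-hard, even under the assumption in (3) (Theorem \ref{teo:hard}).
\end{itemize}

The main result is (1), and its proof rests on the unpenalized measure $V$. This measure is the expectation of the classic measure over a random forest. We show that in this forest the expected gain from replacing one proxy by another is a nonnegative multiple of the difference of two values, one for each proxy (Lemma \ref{lem:switch}). An agent's options are therefore ordered consistently, although the set of options that close a cycle is random.

Result (1) fails if utilities may depend on the whole forest, and also if agents are told their gurus (Appendix \ref{app:limits}). We do not know whether a stable lottery can be found in polynomial time. The algorithms in (3) guarantee only a correlated equilibrium, in which an agent who closes a cycle loses her vote.

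\subsection*{Related work}

Delegation games were introduced in \cite{BGL,EGP}. Noel, Suzuki and Vetta \cite{NSV} study the welfare of their mixed equilibria, and our running example is theirs. Brill et al.\ \cite{cycles} show that cycles can be desirable when participation is uncertain, which is a different model. Kuipers et al.\ \cite{KFSV} prove that pure subgame-perfect equilibria exist when one token is passed around a complete graph and stopping payoffs are nonnegative. Their strategies depend on the history of the token, whereas here one proxy per agent serves all votes.

The link between random walks and random forests is classical \cite{LR,W,PT}. Utke and Schmidt-Kraepelin \cite{US} used it in an axiomatic study of the Random Walk Rule for ranked delegations, and noted that ranks can be combined with weights as in \cite{B}. Our stable lotteries have this combined form.

Correlated equilibria are due to Aumann \cite{A}. We use the stationary-distribution argument of Hart and Schmeidler \cite{HS}, regret-based learning \cite{FV,HM,BM} with the multiplicative update of \cite{CMS}, and the ellipsoid scheme of \cite{PR,JL}. Applied directly, these methods do not keep an equilibrium away from profiles with cycles. Correlated equilibria under coupled constraints are studied in \cite{BCMTG,BCCF}, and are PPAD-hard to compute in general \cite{BCCF}. There a deviation is excluded entirely if it violates a constraint in expectation. Here every switch is allowed and is evaluated forest by forest.

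Stationary equilibria of turn-based stochastic games are known to be PPAD-hard to compute \cite{JMS}. Result (4) establishes this for the special games of \cite{B}, by combining threshold gadgets like those of \cite{PP} with the Pure-Circuit problem \cite{DFHM}.

\subsection*{Organization of the paper}

Section \ref{sec:preli} recalls the model and explains the approach on an example. Section \ref{sec:formal} defines stable lotteries and relates them to $V$. Section \ref{sec:eq} treats existence, learning and computation, and collects the results in Theorem \ref{teo:main}. The appendix contains the proofs about the penalized game and three counterexamples.

\section{Preliminaries and main ideas}\label{sec:preli}

\subsection{Preliminaries}

The agents form the set $N=\{1,\dots,n\}$. Agent $i$ has a set of options $\calN_i\subseteq N$ with $i\in\calN_i$, where choosing $i$ means voting. We put $d:=\max_i|\calN_i|$. A \emph{weighting} of agent $i$ is a probability vector $x_i$ supported on $\calN_i$, and $P=(x_1|\dots|x_n)$ is a \emph{delegation matrix}. We write $\tilde P$ for $P$ with its diagonal set to zero, and $P^{i\to k}$ for $P$ with $x_i$ replaced by the unit vector at $k$.

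A particle at $a$ is consumed by $a$ with probability $x_{aa}$ and jumps to $b\ne a$ with probability $x_{ab}$. Let $\pi_{ab}(P)$ be the probability that a particle started at $a$ is consumed by $b$, and $\pi_{a,n+1}(P)$ the probability that no agent consumes it. Define $\pi^\eps_{ab}(P)$ in the same way for a particle that is destroyed with probability $\eps$ before each step. The measures of \cite{B} are $V_b(P)=\sum_a\pi_{ab}(P)$ and $V^\eps_b(P)=\sum_a\pi^\eps_{ab}(P)$.

We call $P$ \emph{lossless} if $V_{n+1}(P)=0$. Equivalently, every agent has a path of positive weights, possibly of length zero, to some $b$ with $x_{bb}>0$. We call $P$ \emph{positive} if $x_{ij}>0$ for all $i$ and all $j\in\calN_i$. Positive matrices are lossless.

Agent $i$ has preferences $w_i\in\R^{n+1}$. She receives $w_{ib}$ if $b$ casts her vote and $w_{i,n+1}$ if it is lost. After a positive affine change we assume that $w_i\in[0,1]^{n+1}$ and that its smallest entry is $0$. All errors are measured on this scale. In the game $\calG^\eps$, with $0\le\eps<1$, agent $i$ chooses $x_i$ and receives
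$$U^\eps_i(P):=\sum_{b=1}^{n+1}w_{ib}\,\pi^\eps_{ib}(P).$$
A \emph{$\delta$-Nash equilibrium} is a matrix at which no agent can gain more than $\delta$. Some of our results assume that a lost vote is the worst outcome:
\begin{equation}\label{eq:L}
w_{i,n+1}=0\quad\text{for all }i\in N.\tag{L}
\end{equation}
This assumption is in force only where it is mentioned.

A \emph{classic profile} is a map $F$ with $F(i)\in\calN_i$ for all $i$. It is a \emph{forest} if it has no cycle of length at least two, and $\calF$ denotes the set of forests. The guru $g_F(a)$ is the fixed point reached from $a$ by iterating $F$, if there is one. The classic utility $u_i(F)$ is $w_{i,g_F(i)}$ if $i$ has a guru and $w_{i,n+1}$ otherwise. The profile $F^{i\to k}$ is obtained by changing $F(i)$ to $k$.

\subsection{Motivation}\label{sec:example}

Take three agents on the complete network, indexed modulo $3$. Fix $0<\theta\le1/4$ and let
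\begin{equation}\label{eq:example}
w_{i,i+1}=1,\qquad w_{ii}=\theta,\qquad w_{i,i-1}=0,
\end{equation}
with value $0$ for a lost vote. The classic game has no pure equilibrium. In its mixed equilibrium each agent votes with probability $\theta$ and otherwise names her successor \cite{NSV}, so all votes are lost with probability $(1-\theta)^3$. The penalty has a similar effect, as we prove in Appendix \ref{app:pen}.

\begin{lemma}\label{lem:loss}
For the preferences \eqref{eq:example} and $0<\eps\le\theta/2$, every Nash equilibrium of $\calG^\eps$ loses at least a fraction $1-9\theta/2$ of every vote.
\end{lemma}

Now let the platform choose one agent uniformly at random to vote, and tell the other two to name their successors. All three have the same guru, so nobody gains by naming someone else. An agent who is told to delegate expects $1/2$, which is better than voting. Everyone is willing to comply, and no vote is lost.

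\subsection{Removing cycles by redrawing}\label{sec:redraw}

This lottery can be generated from weightings. Given a lossless matrix $P$, the platform draws $F(i)$ from $x_i$, independently for all $i$. As long as there is a cycle, it picks one and draws again for every agent on it. This is Wilson's cycle-popping algorithm \cite{W}. It ends with a forest whose expected voting weights are exactly $V(P)$.

In the example, let each agent retain a fraction $\tau$ and give the rest to her successor. As $\tau\to0$, the resulting lottery tends to the one above. These matrices are not Nash equilibria, because each agent would like to retain nothing and leave the voting to the other two. After the draw, however, an agent who is told to vote knows that her successor almost certainly leads back to her, so the gain has disappeared. We show below that a suitable limit of this kind is stable in every delegation game.

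\section{Formal framework}\label{sec:formal}

\subsection{Stable lotteries}

For $F\in\calF$ and $j,k\in\calN_i$, define
$$\bar r_{ijk}(F):=\one[F(i)=j]\,\big(u_i(F^{i\to k})-u_i(F)\big),\qquad r_{ijk}(F):=\one[F^{i\to k}\in\calF]\;\bar r_{ijk}(F).$$
Both measure the gain of agent $i$ from choosing $k$ when told $j$. In $\bar r$, closing a cycle costs the agent her vote. In $r$, such a switch is ignored and she keeps the option $j$.

\begin{definition}\label{def:stable}
A probability distribution $\mu$ on $\calF$ is a \emph{$\delta$-stable lottery} if
$$\sum_{j\in\calN_i}\ \max_{k\in\calN_i}\E_\mu\, r_{ijk}\le\delta\qquad\text{for all }i\in N.$$
It is a \emph{lossless $\delta$-correlated equilibrium} if the same holds with $\bar r$ in place of $r$. We omit $\delta$ when it is zero.
\end{definition}

Since $r_{ijj}=0$, a lottery is stable exactly when $\E_\mu r_{ijk}\le0$ for all $i,j,k$. Likewise, a lossless correlated equilibrium is a correlated equilibrium of the classic game that is supported on forests.

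If $F$ is a forest and $F^{i\to k}$ is not, the new cycle passes through $i$, so $u_i(F^{i\to k})=w_{i,n+1}$. Under \eqref{eq:L} we therefore have
\begin{equation}\label{eq:compare}
\bar r_{ijk}\le r_{ijk},
\end{equation}
and every stable lottery is a lossless correlated equilibrium.

For $k\neq i$, the switch closes a cycle exactly when the chain from $k$ passes through $i$, and then $g_F(k)=g_F(i)$. Otherwise the switch gives $i$ the guru $g_F(k)$. Hence, for all preferences,
\begin{equation}\label{eq:envy}
r_{ijk}(F)=\one[F(i)=j]\cdot
\begin{cases}
w_{i,g_F(k)}-w_{i,g_F(i)}&\text{if }k\ne i,\\
w_{ii}-w_{i,g_F(i)}&\text{if }k=i.
\end{cases}
\end{equation}
This is the form of stability described in the introduction.

\subsection{The forest lottery of a delegation matrix}

Let $Z(P):=\sum_{F\in\calF}\prod_i x_{iF(i)}$. This number is positive exactly when $P$ is lossless. Indeed, a forest of positive weight supplies the required paths. Conversely, let every $b$ with $x_{bb}>0$ vote, and let the other agents follow shortest paths to this set. For lossless $P$ define
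$$\mu_P(F):=\frac1{Z(P)}\prod_{i}x_{iF(i)},\qquad F\in\calF.$$

Add a root to the network and replace each loop at $i$ by an arc from $i$ to the root. Forests then become spanning trees directed towards the root, and we can use the following known facts.

\begin{theorem}[\cite{T,LR,W}; see also \cite{PT}]\label{teo:forest}
Every delegation matrix satisfies $Z(P)=\det(I-\tilde P)$. If $P$ is lossless, the procedure of Section \ref{sec:redraw} stops almost surely, its output has law $\mu_P$, and
\begin{equation}\label{eq:forest}
\mu_P\big(g_F(a)=b\big)=\pi_{ab}(P)\qquad\text{for all }a,b\in N.
\end{equation}
\end{theorem}

\subsection{The switching identity}

Let $P$ be lossless. For $j\in\calN_i\setminus\{i\}$, let $e_{ij}$ be the probability that a particle started at $j$ is consumed without visiting $i$. Let $v_{ij}$ be the expectation of $w_{ib}$ conditional on this event, where $b$ is the consumer, with $v_{ij}:=0$ if $e_{ij}=0$. Put
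$$e_{ii}:=1,\qquad v_{ii}:=w_{ii},\qquad s_i:=\sum_{j\in\calN_i}x_{ij}e_{ij}.$$
Neither $e_{ij}$ nor $v_{ij}$ depends on $x_i$. On positive matrices we have $e_{ij}\ge x_{jj}>0$, and both quantities are continuous in $P$, by \eqref{eq:forest} applied to $P^{i\to i}$.

\begin{lemma}[Switching identity]\label{lem:switch}
If $P$ is lossless, then $s_i>0$ and
\begin{equation}\label{eq:switch}
\E_{\mu_P}\,r_{ijk}=\frac{x_{ij}\,e_{ij}\,e_{ik}}{s_i}\,(v_{ik}-v_{ij})\qquad\text{for all }i\in N\text{ and }j,k\in\calN_i.
\end{equation}
\end{lemma}

\begin{proof}
The matrix $P^{i\to i}$ is lossless. For $j\ne i$, the map $F\mapsto F^{i\to i}$ is a bijection from the forests with $F(i)=j$ to the forests in which $i$ votes and is not the guru of $j$. Applying \eqref{eq:forest} to $P^{i\to i}$ gives $Z(P^{i\to j})=e_{ij}Z(P^{i\to i})$, which also holds for $j=i$. Since $Z(P)=\sum_jx_{ij}Z(P^{i\to j})$, we obtain $s_i>0$ and
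$$\mu_P\big(F(i)=j\big)=\frac{x_{ij}e_{ij}}{s_i}.$$
If this probability is zero, both sides of \eqref{eq:switch} vanish. Otherwise $Q:=P^{i\to j}$ is lossless, and the law of $F$ given $F(i)=j$ is $\mu_Q$.

Under $Q$, a particle at $i$ is consumed at once if $j=i$. If $j\ne i$, it is sent to $j$ repeatedly until it fails to return. In both cases its expected value to agent $i$ is $v_{ij}$. A particle started at $k\ne i$ avoids $i$ with probability $e_{ik}$, and otherwise continues as a particle at $i$. Applying \eqref{eq:forest} to $Q$, we find
$$\E_{\mu_Q}w_{i,g_F(i)}=v_{ij},\qquad \E_{\mu_Q}w_{i,g_F(k)}=e_{ik}v_{ik}+(1-e_{ik})v_{ij}.$$
By \eqref{eq:envy}, $\E_{\mu_Q}r_{ijk}=e_{ik}(v_{ik}-v_{ij})$. The same formula holds for $k=i$, where both sides equal $w_{ii}-v_{ij}$. Multiplying by $\mu_P(F(i)=j)$ finishes the proof.
\end{proof}

The factor $e_{ij}e_{ik}(v_{ik}-v_{ij})$ is a $2\times2$ determinant of hitting quantities, and the lemma is closely related to the two-path case of Fomin's identity \cite{F}. As a first consequence, stability extends the equilibrium notion of the unpenalized game.

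\begin{theorem}\label{teo:consistent}
Let $P$ be lossless. Then $\mu_P$ is stable if and only if no agent $i$ can increase $U^0_i$ by a change of $x_i$ that keeps the matrix lossless. Under \eqref{eq:L}, this holds if and only if $P$ is a Nash equilibrium of $\calG^0$.
\end{theorem}

\begin{proof}
Let agent $i$ use a weighting $z$. If $\sum_jz_je_{ij}=0$, her whole vote is lost, which is not an improvement under \eqref{eq:L}. Otherwise the new matrix is lossless. Conditioning on the last visit of her particle to $i$ shows that her utility is
$$\sum_jz_je_{ij}v_{ij}\Big/\sum_jz_je_{ij}.$$
Thus $x_i$ is optimal among these weightings exactly when $v_{ij}\ge v_{ik}$ whenever $x_{ij}e_{ij}>0$ and $e_{ik}>0$. By \eqref{eq:switch}, this says that $\E_{\mu_P}r_{ijk}\le0$ for all $j,k$.
\end{proof}

\subsection{Ranked weightings}

The set of lotteries $\mu_P$ is in general not closed, as Section \ref{sec:redraw} illustrates. The limits that we need have a finite description.

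\begin{definition}
Given integer ranks $c_{ij}\ge0$ and real weights $a_{ij}>0$ for $i\in N$ and $j\in\calN_i$, the associated \emph{ranked lottery} is supported on the forests that minimize $\sum_ic_{iF(i)}$. It gives each of them probability proportional to $\prod_ia_{iF(i)}$.
\end{definition}

A ranked lottery is the limit of $\mu_{P(\tau)}$ as $\tau\to0$, where $x_{ij}(\tau)$ is proportional to $a_{ij}\tau^{c_{ij}}$. Its expected voting weights are $\lim_{\tau\to0}V(P(\tau))$. This is a weighted form of the Random Walk Rule \cite{US} in which voting is one of the ranked options. The next lemma is an instance of a standard fact about exponential families \cite{BN}.

\begin{lemma}\label{lem:ranked}
If $P^m$ are positive matrices and $\mu_{P^m}\to\mu$, then $\mu$ is a ranked lottery.
\end{lemma}

\begin{proof}
Let $S$ be the support of $\mu$ and fix $F_0\in S$. Let $\chi_F$ be the indicator vector of the pairs $(i,F(i))$, and put $\Delta_F:=\chi_F-\chi_{F_0}$. Write the vector $(\ln x^m_{ij})$ as $\alpha^m-\gamma^m$, with $\alpha^m$ in the span of $\{\Delta_F:F\in S\}$ and $\gamma^m$ orthogonal to this span. For every forest $F$,
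$$\ln\frac{\mu_{P^m}(F)}{\mu_{P^m}(F_0)}=\langle\alpha^m,\Delta_F\rangle-\langle\gamma^m,\Delta_F\rangle .$$
For $F\in S$, the left side converges and the last term is zero. Hence $\alpha^m$ converges to some $\alpha$, and $\mu(F)$ is proportional to $\exp\langle\alpha,\chi_F\rangle$ on $S$. For $F\notin S$, the left side tends to $-\infty$, so $\langle\gamma^m,\Delta_F\rangle>0$ for large $m$.

The system $\langle c,\Delta_F\rangle=0$ for $F\in S$ and $\langle c,\Delta_F\rangle>0$ for $F\in\calF\setminus S$ thus has a real solution. It is homogeneous with integer coefficients, so it has an integer solution. Adding a constant to all entries preserves the system and makes $c$ nonnegative. Take these ranks and the weights $a_{ij}:=\exp(\alpha_{ij})$.
\end{proof}

\section{Equilibrium Analysis}\label{sec:eq}

\subsection{Existence of stable lotteries}

We use a logit fixed point in the manner of \cite{MP}. Logit weights order all the options of an agent by their values, including those of very small weight. This is needed because redrawing can give such options a large probability.

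\begin{theorem}\label{teo:exist}
On every network with $i\in\calN_i$ for all $i$, and for all preferences $w_1,\dots,w_n$, some ranked lottery is stable.
\end{theorem}

\begin{proof}
Fix $\lambda>0$. Let $K$ be the set of delegation matrices with $x_{ij}\ge\exp(-\lambda)/d$ for all $i$ and all $j\in\calN_i$. It is nonempty, compact and convex. Send $P\in K$ to the matrix with entries
$$x'_{ij}:=\frac{\exp(\lambda v_{ij}(P))}{\sum_{l\in\calN_i}\exp(\lambda v_{il}(P))},\qquad j\in\calN_i .$$
This map is continuous, and it takes values in $K$ because $0\le v_{ij}\le1$. By Brouwer's theorem it has a fixed point $P^\lambda$.

Consider $i,j,k$ and put $\sigma:=v_{ik}-v_{ij}$, evaluated at $P^\lambda$. If $\sigma\le0$, the right side of \eqref{eq:switch} is nonpositive. If $\sigma>0$, we use $s_i\ge x_{ik}e_{ik}$ and $e_{ij}\le1$ to obtain
$$\E_{\mu_{P^\lambda}}r_{ijk}\le\frac{x_{ij}}{x_{ik}}\,\sigma=\sigma\exp(-\lambda\sigma)\le\frac1\lambda .$$
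This bound holds however small $s_i$ is.

The set $\calF$ is finite, so $\mu_{P^\lambda}$ converges to a lottery $\mu$ on $\calF$ along some sequence $\lambda\to\infty$. Expectations are linear in the lottery, and hence $\E_\mu r_{ijk}\le0$ for all $i,j,k$. By Lemma \ref{lem:ranked}, $\mu$ is a ranked lottery.
\end{proof}

\subsection{Reaching an equilibrium}

Suppose that the agents decide a sequence of issues. Agent $i$ keeps a matrix $y^i=(y^i_{jk})_{j,k\in\calN_i}$ of positive numbers, where $y^i_{jk}$ grows when she would have done better with $k$ in place of $j$. We turn these matrices into weightings in two ways.

The weighting $x_i$ is \emph{balanced} if
\begin{equation}\label{eq:bal}
x_{ij}\sum_ky^i_{jk}=\sum_kx_{ik}\,y^i_{kj}\qquad\text{for all }j\in\calN_i.
\end{equation}
This says that $x_i$ is the stationary distribution of the continuous-time chain with rates $y^i_{jk}$. It is unique and positive, and agent $i$ can compute it alone. A positive matrix $P$ is \emph{jointly balanced} if
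\begin{equation}\label{eq:joint}
x_{ij}\sum_ke_{ik}\,y^i_{jk}=\sum_ke_{ik}\,x_{ik}\,y^i_{kj}\qquad\text{for all }i\in N\text{ and }j\in\calN_i.
\end{equation}
These equations couple the agents through $e_{ik}=e_{ik}(P)$, but they do not involve the preferences.

\begin{lemma}\label{lem:bal}
Assume \eqref{eq:L}. If $P$ is lossless and $x_i$ is balanced, then $\sum_{j,k}y^i_{jk}\,\E_{\mu_P}\bar r_{ijk}\le0$.
\end{lemma}

\begin{proof}
Condition on choices of the other agents that have positive probability under $\mu_P$. Let $S$ be the set of options of $i$ that complete them to a forest, and let $u(j)\ge0$ be her utility from option $j$. An option outside $S$ closes a cycle through $i$ and has utility $0$. The conditional law of $F(i)$ is $x_i$ restricted to $S$. So the conditional expectation of $\sum_{j,k}y^i_{jk}\bar r_{ijk}$ is a positive multiple of
$$\sum_{j\in S}\sum_{k\in\calN_i}x_{ij}y^i_{jk}\big(u(k)-u(j)\big)\le\sum_{j\in\calN_i}\sum_{k\in\calN_i}x_{ij}y^i_{jk}\big(u(k)-u(j)\big)=0 .$$
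The inequality holds because the added terms are nonnegative, and the equality follows from \eqref{eq:bal}.
\end{proof}

\begin{lemma}\label{lem:joint}
For any matrices $y^1,\dots,y^n$ with positive entries, there is a jointly balanced $P$. Every such $P$ satisfies $\sum_{j,k}y^i_{jk}\,\E_{\mu_P}r_{ijk}=0$ for all $i$ and all preferences.
\end{lemma}

\begin{proof}
Let $\kappa$ be the ratio of the smallest to the largest of the numbers $y^i_{jk}$. Let $K$ be the nonempty compact convex set of delegation matrices with $x_{ij}\ge\kappa^2/d$ for all $j\in\calN_i$.

Given $P\in K$ and $i$, let $\nu$ be the stationary distribution of the chain on $\calN_i$ with the positive rates $y^i_{jk}e_{ik}(P)$. Let $z_i$ be the weighting with $z_{ij}$ proportional to $\nu_j/e_{ij}(P)$. It depends continuously on $P$, and stationarity gives
$$z_{ij}\sum_ke_{ik}y^i_{jk}=\sum_ke_{ik}z_{ik}y^i_{kj}.$$
With $\bar z:=\sum_ke_{ik}z_{ik}/\sum_ke_{ik}$, this implies $\kappa\bar z\le z_{ij}\le\bar z/\kappa$ for all $j\in\calN_i$. Therefore $z_{ij}\ge\kappa^2\max_lz_{il}\ge\kappa^2/d$. So $P\mapsto(z_1|\dots|z_n)$ maps $K$ into itself. By Brouwer's theorem it has a fixed point, which satisfies \eqref{eq:joint}.

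For the second claim, apply \eqref{eq:switch} and collect the coefficient of each $v_{ij}$:
$$s_i\sum_{j,k}y^i_{jk}\,\E_{\mu_P}r_{ijk}=\sum_jv_{ij}\,e_{ij}\Big(\sum_ke_{ik}x_{ik}y^i_{kj}-x_{ij}\sum_ke_{ik}y^i_{jk}\Big).$$
Every bracket vanishes by \eqref{eq:joint}.
\end{proof}

We now define a \emph{local} and a \emph{joint} process. Let $\rho:=\bar r$ in the first and $\rho:=r$ in the second. Fix $\eta\in(0,1/2]$ and start with all $y^i_{jk}$ equal to $1$. Round $t$ has three steps.

\begin{enumerate}
\item In the local process, each agent submits her balanced weighting, and these form $P^t$. In the joint process, each agent submits $y^i$, and the platform selects a jointly balanced $P^t$.
\item The platform draws a forest $F^t$ from $\mu_{P^t}$ as in Section \ref{sec:redraw}, and the issue is decided with $F^t$.
\item Each agent then learns her guru, the gurus of her neighbors, and which neighbors' chains pass through her. She updates
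$$y^i_{jk}\ \leftarrow\ 1+\big(1+\eta\,\rho_{ijk}(F^t)\big)\,y^i_{jk}.$$
\end{enumerate}

No round loses a vote, and the expected voting weights in round $t$, given $P^t$, are $V(P^t)$. As usual for regret-based processes, the following guarantee concerns empirical frequencies. The matrices $P^t$ are not claimed to converge.

\begin{theorem}\label{teo:learn}
Let $\beta\in(0,1)$ and $\Lambda:=\ln\big(nd^2(T+1)/\beta\big)$. Suppose that $T\ge4d\Lambda$, and put $\eta:=\sqrt{d\Lambda/T}$. Let $\hat\mu$ be the empirical distribution of $F^1,\dots,F^T$.
\begin{itemize}
\item[$(i)$] In the joint process, for all preferences, $\hat\mu$ is $2\eta$-stable with probability at least $1-\beta$.
\item[$(ii)$] In the local process, under \eqref{eq:L}, $\hat\mu$ is a lossless $2\eta$-correlated equilibrium with probability at least $1-\beta$. The expected number of individual draws in round $t$ is at most $nd^2t$.
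\end{itemize}
\end{theorem}

\begin{proof}
Since $|\rho_{ijk}|\le1$ and $\eta\le1/2$, all entries $y^i_{jk}$ stay at least $1$. Let $Y_t$ be their sum at the start of round $t$. Lemma \ref{lem:joint} in case $(i)$ and Lemma \ref{lem:bal} in case $(ii)$ give
$$\E[Y_{t+1}\mid F^1,\dots,F^{t-1}]\le Y_t+nd^2 .$$
Hence $\E Y_t\le nd^2t$. By Markov's inequality, $\ln Y_{T+1}\le\Lambda$ with probability at least $1-\beta$. Assume that this event occurs.

The final value of $y^i_{jk}$ is at least $\prod_t(1+\eta\rho_{ijk}(F^t))$. Let $T_{ij}$ be the number of rounds with $F^t(i)=j$. In all other rounds $\rho_{ijk}$ vanishes. Using $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, we get
$$\eta\sum_{t=1}^T\rho_{ijk}(F^t)-\eta^2T_{ij}\le\Lambda .$$
Divide by $\eta T$, take the maximum over $k$ and sum over $j$. As $\sum_jT_{ij}=T$, this gives
$$\sum_j\max_k\E_{\hat\mu}\rho_{ijk}\le\frac{d\Lambda}{\eta T}+\eta=2\eta .$$

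It remains to count the draws. Once agent $i$ has drawn herself, she is on no cycle, so she needs at most $1/x_{ii}$ draws in expectation. Equation \eqref{eq:bal} with $j=i$ gives $x_{ii}\sum_ky^i_{ik}\ge1$. Thus $\sum_i1/x_{ii}\le Y_t$ in round $t$, and the claim follows from $\E Y_t\le nd^2t$.
\end{proof}

For $n\ge2$, an error $\delta\in(0,1)$ is therefore reached after $T=O(d\,\delta^{-2}\log(n/(\beta\delta)))$ rounds. On networks of bounded degree this is logarithmic in the number of agents.

\subsection{Exact computation}

In this subsection we assume \eqref{eq:L} and rational preferences, which we rescale to integers in $[0,M]$. Write $\langle y,\bar r(F)\rangle:=\sum_{i,j,k}y^i_{jk}\bar r_{ijk}(F)$.

The method of \cite{PR,JL} needs expected utilities under independent choices. In the classic game these are sums over exponentially many paths \cite{NSV}. We replace them by quantities that can be computed from $V$, and we round in a way that avoids cycles.

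\begin{lemma}\label{lem:oracle}
Assume \eqref{eq:L}. Given rational numbers $y^i_{jk}\ge0$, one can find in polynomial time a forest $F$ with $\langle y,\bar r(F)\rangle\le0$.
\end{lemma}

\begin{proof}
Scale $y$ to be integral. Adding $1/(ndM+1)$ to every entry changes the integer $\langle y,\bar r(F)\rangle$ by less than $1$. A solution for the new entries is thus a solution for the old ones, and we may assume that all entries are positive.

For any classic profile $F$, let $\hat u_i(F):=\one[F\in\calF]\,u_i(F)$ and
$$\Phi(F):=\sum_i\sum_{k\in\calN_i}y^i_{F(i)k}\big(\hat u_i(F^{i\to k})-\hat u_i(F)\big).$$
By \eqref{eq:L}, $\Phi(F)=\langle y,\bar r(F)\rangle$ on forests. On all other profiles, $\Phi(F)\ge0$.

Let $\Phi(P)$ and $\hat u_i(P)$ denote expectations when the choices $F(i)$ are drawn independently from the columns of $P$, with no redrawing. Theorem \ref{teo:forest} gives $\hat u_i(P)=\det(I-\tilde P)\,U^0_i(P)$, and
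$$\Phi(P)=\sum_{i,j,k}x_{ij}\,y^i_{jk}\big(\hat u_i(P^{i\to k})-\hat u_i(P^{i\to j})\big).$$
So $Z(P)$ and $\Phi(P)$ can be computed in polynomial time by linear algebra.

Start with the matrix of balanced weightings. It has $Z(P)>0$, and $\Phi(P)=0$ by \eqref{eq:bal}. We replace its columns by unit vectors, one at a time, keeping $Z(P)>0$ and $\Phi(P)\le0$. For column $i$ we have
$$Z(P)=\sum_jx_{ij}Z(P^{i\to j}),\qquad\Phi(P)=\sum_jx_{ij}\Phi(P^{i\to j}).$$
The set $J$ of options with $x_{ij}Z(P^{i\to j})>0$ is nonempty. If $Z(P^{i\to j})=0$, then $P^{i\to j}$ never produces a forest, so $\Phi(P^{i\to j})\ge0$. The options outside $J$ therefore contribute a nonnegative amount to $\Phi(P)\le0$. It follows that some $j\in J$ has $\Phi(P^{i\to j})\le0$, and we replace $P$ by $P^{i\to j}$.

Every column is at all times an original column or a unit vector, so encoding lengths stay polynomial. After $n$ steps, $P$ is a classic profile with $Z(P)>0$ and $\Phi(P)\le0$. This is the required forest.
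\end{proof}

\begin{theorem}\label{teo:compute}
For rational preferences satisfying \eqref{eq:L}, a lossless correlated equilibrium can be computed in polynomial time, as a list of forests with rational probabilities.
\end{theorem}

\begin{proof}
We use the following fact \cite[Theorem 6.4.1]{GLS}. Suppose that a rational polyhedron is given by a strong separation oracle and a bound on the encoding length of each defining inequality. Then a deterministic oracle-polynomial algorithm decides whether it is empty.

For $\mathcal S\subseteq\calF$, let
$$D(\mathcal S):=\{y\ge0:\ \langle y,\bar r(F)\rangle\ge1\text{ for all }F\in\mathcal S\}.$$
For every rational $y$ we can find a violated inequality of $D(\calF)$: either a sign constraint, or the one supplied by Lemma \ref{lem:oracle}. Run the algorithm with this oracle. It declares $D(\calF)$ empty after receiving a set $\mathcal S$ of polynomially many forests. All the answers it received are also valid for $D(\mathcal S)$, so $D(\mathcal S)$ is empty too.

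Hence no $y\ge0$ has $\langle y,\bar r(F)\rangle>0$ for all $F\in\mathcal S$. By the minimax theorem, some lottery $\mu$ on $\mathcal S$ has $\E_\mu\bar r_{ijk}\le0$ for all $i,j,k$. We find it by solving a linear program of polynomial size.
\end{proof}

\begin{remark}
Abstention can be modelled by an extra agent whose only option is to vote. Other agents may value her above some gurus. Assumption \eqref{eq:L} then concerns only votes caught in cycles. A platform can enforce it by a large enough fine for closing a cycle, and this fine is never paid in a lossless equilibrium.
\end{remark}

\subsection{Comparison with the penalized game}

Unless PPAD-complete problems can be solved in polynomial time, Theorem \ref{teo:compute} has no analogue for the equilibria of \cite{B}, even approximately. The proof is in Appendix \ref{app:pen}.

\begin{theorem}\label{teo:hard}
For every rational $0<\eps\le10^{-5}$, finding a $10^{-5}$-Nash equilibrium of $\calG^\eps$ is PPAD-hard. This holds on the complete network, for preferences that satisfy \eqref{eq:L} and take values in $\{0,\frac1{20},\frac12,1\}$.
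\end{theorem}

\subsection{A lossless Liquid Democracy model}

We can now state the positive results together.

\begin{theorem}\label{teo:main}
Consider $n\ge2$ agents on any directed network in which each agent has at most $d$ options, including voting. Let their preferences be $w_1,\dots,w_n\in[0,1]^{n+1}$, and let $\beta,\delta\in(0,1)$.
\begin{itemize}
\item[(I)] Existence. Some ranked lottery is stable.
\item[(II)] Consistency. Every lossless Nash equilibrium $P$ of $\calG^0$ gives a stable lottery $\mu_P$ with expected voting weights $V(P)$.
\item[(III)] Learning. For some $T=O(d\,\delta^{-2}\log(n/(\beta\delta)))$, the empirical distribution of $T$ rounds of the joint process is $\delta$-stable with probability at least $1-\beta$.
\end{itemize}
If \eqref{eq:L} holds, then every stable lottery is a correlated equilibrium of the classic game, and we also have:
\begin{itemize}
\item[(IV)] Local learning. With the same $T$ and the same probability, the empirical distribution of the local process is a lossless $\delta$-correlated equilibrium.
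\item[(V)] Computation. For rational preferences, an exact lossless correlated equilibrium can be found in polynomial time.
\end{itemize}
\end{theorem}

\begin{proof}
Part (I) is Theorem \ref{teo:exist}. Part (II) follows from Theorem \ref{teo:consistent} and \eqref{eq:forest}. Parts (III) and (IV) follow from Theorem \ref{teo:learn}, with $\eta$ chosen as there, and (V) is Theorem \ref{teo:compute}. The remaining claim follows from \eqref{eq:compare}.
\end{proof}

\section{Conclusions}

When agents care only about who casts their own vote, LD can be stabilized on every network without losing votes and without changing how they are counted. It suffices to draw the delegations from a suitable lottery and to tell each agent only her own part. The unpenalized measure $V$ may have no Nash equilibrium, but the limits of its forest lotteries always include a stable one. Some privacy is necessary for this, since stability can be impossible if agents learn their gurus before the vote.

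The main open question is whether a stable lottery can be computed in polynomial time. Both of our constructions of stable lotteries use Brouwer's theorem. The efficient algorithms avoid it by relying on the agents' wish not to lose their votes.

\appendix
\section{}

\subsection{Proofs for the penalized game}\label{app:pen}

We work on the complete network, with preferences of the following form. Agent $i$ has a set $A_i\subseteq N\setminus\{i\}$ and a number $\theta_i\in(0,1)$. She values the agents in $A_i$ at $1$, herself at $\theta_i$, and all other outcomes at $0$.

Put $q_i:=\pi^\eps_{ii}(P)$. A particle must reach $j$ before $j$ can consume it, so
\begin{equation}\label{eq:diag}
\pi^\eps_{aj}(P)\le q_j\qquad\text{for all }a,j\in N.
\end{equation}

\begin{lemma}\label{lem:threshold}
Let $0<\eps<1$ and let $P$ be a $\delta$-Nash equilibrium of $\calG^\eps$. For every agent $i$:
\begin{itemize}
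\item[$(a)$] $\theta_i(1-q_i)\le\delta+\eps+\sum_{j\in A_i}q_j$;
\item[$(b)$] $q_i\,(q_j-\theta_i-\eps)\le\delta$ for all $j\in A_i$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:diag}, $U^\eps_i(P)\le\theta_iq_i+\sum_{j\in A_i}q_j$. Voting directly gives $(1-\eps)\theta_i\ge\theta_i-\eps$. This proves $(a)$.

For $(b)$, let $U^*$ be the best utility that $i$ can obtain against the other columns of $P$. At each visit of her particle to $i$, decide first whether it is retained or delegated, and apply the penalty afterwards. Let $\alpha$ be the probability that the decision at the last visit is to retain, so that $q_i=(1-\eps)\alpha\le\alpha$. Given that the last decision is to delegate, her expected utility is that of the weighting obtained by deleting $x_{ii}$ and normalizing. This is at most $U^*$. Hence
$$U^*-\delta\le U^\eps_i(P)\le\alpha\theta_i+(1-\alpha)U^*,$$
which gives $\alpha(U^*-\theta_i)\le\delta$.

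It remains to show that $U^*\ge q_j-\eps$. We have $q_j=(1-\eps)x_{jj}/(1-R_j)$, where $R_j$ is the probability that a particle started at $j$ returns to $j$. Let $i$ delegate everything to $j$. A particle at $i$ then reaches $j$ with probability $1-\eps$, which is the largest possible value. So $R_j$ and $q_j$ do not decrease, and $i$ obtains at least $(1-\eps)q_j\ge q_j-\eps$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:loss}]
Apply Lemma \ref{lem:threshold} with $A_i=\{i+1\}$ and $\delta=0$. Suppose that $q_{i+1}>\theta+\eps$. Then $q_i=0$ by $(b)$, and $q_{i-1}\ge1-\eps/\theta\ge1/2>\theta+\eps$ by $(a)$. Using $(b)$ again gives $q_{i-2}=0$. This is a contradiction, since $i-2=i+1$ modulo $3$. So $q_j\le3\theta/2$ for all $j$. By \eqref{eq:diag}, each vote is consumed with probability at most $9\theta/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo:hard}]
An instance of Pure-Circuit is a set of nodes and a set of gates, each on three distinct nodes. Every node is an output of exactly one gate. A solution assigns values in $\{0,1,\bot\}$ to the nodes subject to two rules.
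\begin{itemize}
\item A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
\item A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.
\end{itemize}
Finding a solution is PPAD-complete \cite{DFHM}.

Create an agent for each node, with $\theta_i=1/2$. If $i$ is the output of a NOR gate, let $A_i$ consist of its inputs. For a PURIFY gate with input $p$ and outputs $o,o'$, create two more agents $a,a'$, and set
$$A_a=A_{a'}=\{p\},\qquad\theta_a=\tfrac1{20},\qquad\theta_{a'}=\tfrac12,\qquad A_o=\{a\},\qquad A_{o'}=\{a'\}.$$
Given a $10^{-5}$-Nash equilibrium, compute the numbers $q_i$. Assign to agent $i$ the value $0$ if $q_i\le10^{-3}$, the value $1$ if $q_i\ge3/4$, and $\bot$ otherwise.

If some $j\in A_i$ has $q_j\ge\theta_i+1/20$, then Lemma \ref{lem:threshold}$(b)$ gives $q_i\le10^{-5}/(1/20-10^{-5})<10^{-3}$. In particular, $i$ has value $0$ whenever some agent of $A_i$ has value $1$. If all agents of $A_i$ have value $0$, then part $(a)$ gives $1-q_i\le20\,(2\cdot10^{-5}+2\cdot10^{-3})<1/4$, so $i$ has value $1$. Thus all NOR gates are satisfied, and a PURIFY gate copies an input in $\{0,1\}$ to both outputs.

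Finally, consider a PURIFY gate with an arbitrary input. If $q_p\ge1/10$, then $a$ has value $0$, so $o$ has value $1$. If $q_p<1/10$, then part $(a)$ gives $1-q_{a'}\le2\,(2\cdot10^{-5}+1/10)<1/4$. So $a'$ has value $1$ and $o'$ has value $0$. The assignment is therefore a solution.
\end{proof}

\subsection{Limits of the results}\label{app:limits}

\subsubsection*{Gurus cannot be disclosed}
Take the preferences \eqref{eq:example}. Suppose that a lottery on forests leaves no profitable switch to an agent who knows both her proxy and her guru. Then no agent $i$ ever has the guru $i-1$, since she would vote instead. Only two kinds of forest remain: everybody votes, or two agents $b$ and $b+1$ vote and $b-1$ names $b$.

Consider the switch in which an agent who is told to vote names her successor. It closes no cycle in these forests. The three agents' gains add up to $3(1-\theta)$ in the first kind, and to $(1-\theta)-\theta$ in the second. Both sums are positive, so some agent has a positive expected gain. This is a contradiction.

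\subsubsection*{Utilities cannot depend on the whole forest}
Let agent $3$ have voting as her only option. Let agents $1$ and $2$ each have three options: vote ($A$), name agent $3$ ($B$), or name the other one ($C$). The only profile with a cycle is $(C,C)$. Give them the following utilities, with agent $1$ choosing the row:
$$\begin{array}{c|ccc}
&A&B&C\\\hline
A&(3,0)&(3,4)&(0,8)\\
B&(0,2)&(0,1)&(9,0)\\
C&(2,0)&(2,0)&-
\end{array}$$
Consider the switches $A\to B$, $B\to C$ and $C\to A$, ignored when they lead to $(C,C)$. The gains of the two agents add up to $2$ at $(B,C)$ and to $1$ at each of the other seven forests. Hence no lottery is stable.

\subsubsection*{Lossless correlated equilibria can fail to exist without \eqref{eq:L}}
Take the two-agent example of \cite{B}, which before normalization has $w_1=(0,-1,1)$ and $w_2=(1,0,-1)$. In a lossless correlated equilibrium, agent $1$ is never told to delegate, since she would rather vote. Then agent $2$ is never told to vote, since she would rather name agent $1$. The only remaining forest is the one in which $2$ names $1$, and there agent $1$ gains by closing the cycle. So no lossless correlated equilibrium exists. This forest is nevertheless stable, in agreement with Theorem \ref{teo:exist}.

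\end{document}
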